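# Global Maximization of the Smoothed Likelihood for Mixtures of Two Mirror-Image Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether likelihood maximization can be trapped at a wrong answer in a nonparametric mixture with conditionally independent coordinates. We treat two components that are mirror images about a known point and share their support. The mixing proportion is unknown, and the densities are otherwise arbitrary. With three informative coordinates, we prove that every local maximizer of the population likelihood is either the true parameter or a trivial fit, whatever the overlap between the components. In any dimension, the true parameter is the only local maximizer that improves on the trivial fit by at least $\eta\le1$, provided that the likelihood ratio of each coordinate is uniformly within a small multiple of $\eta^2$ of one. In both settings, for continuous positive densities on a cube and suitable bandwidths, the maximum smoothed likelihood algorithm is consistent simultaneously for all starting values that improve on the trivial fit by the fixed margin $\eta$. The proofs rest on a maximum principle.

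**Keywords:** EM algorithms, global convergence, local maxima, nonparametric mixtures, smoothed likelihood

## 1 Introduction

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $r$-dimensional observations with density

$$g_{\boldsymbol\theta}(\mathbf x)=\lambda\prod_{k=1}^r f_k(x_k)+(1-\lambda)\prod_{k=1}^r f_k(-x_k),\tag{1}$$

where $\boldsymbol\theta=(\lambda,f_1,\dots,f_r)$ is unknown. This is the two-component model of Hall and Zhou (2003) with one constraint: the second component is the reflection of the first about a known point, taken as the origin. No parametric form or shape is imposed on the $f_k$. Replacing $\lambda$ by $1-\lambda$ and reflecting every $f_k$ merely switches the labels.

Without the reflection constraint, identifiability for $r\ge3$ is due to Hall and Zhou (2003) and, for any number of components, to Allman et al. (2009). Levine et al. (2010) introduced a smoothed likelihood for these models and an MM algorithm that improves it at every step. Zhu and Hunter (2016) sharpened this monotonicity and proved that a global optimizer exists. Du Roy de Chaumaray et al. (2025) studied consistency and rates for the global optimizer over a class of smooth densities. A user of the algorithm, however, needs to know where its iterates go.

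The appendix of Levine et al. (2010) argues from convexity that, for fixed mixing proportions, the iterates reach a global optimum. That convexity holds on a set of general multivariate densities. The iterates are product densities, which do not form a convex set. Indeed, setting every component equal to the product of the smoothed marginals gives a fixed point that ignores all dependence in the data. What remains true is convexity in one coordinate at a time, and this alone does not exclude spurious local optima.

The global results known to us concern finite-dimensional parameters. Xu et al. (2016) and Daskalakis et al. (2017) treated (1) with $\lambda=1/2$ and normal densities of known variance. Xu et al. (2018) allowed $\lambda$ to be unknown, and showed that fixing it at its true value can create a spurious solution. There are also results for a known log-concave shape (Qian et al., 2019), Gaussian models with one latent variable (Dagan et al., 2022), and univariate normal mixtures with free weights (arXiv:2612.34252). Zhang et al. (2019) studied Bernoulli mixtures near one-component fits. Moment methods, such as that of Bonhomme et al. (2016), need no starting value, but do not describe the likelihood surface.

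We prove three results for model (1). In each, a *trivial fit* is one whose density is the product of the symmetrized marginals of the data.

* If $r=3$, the two components have the same support, and no $f_k$ is even, then every nontrivial local maximizer of the population likelihood is the true parameter (Theorem 1). No separation, smoothness or tail condition is needed.
* For arbitrary $r$, the same holds for local maximizers that exceed the trivial fit by $\eta\in(0,1]$, if each coordinate satisfies $|f_k(x)-f_k(-x)|\le c_0\eta^2\{f_k(x)+f_k(-x)\}$ (Theorem 2). The constant $c_0$ does not depend on $r$, $\lambda$ or the densities.
* In either setting, for continuous positive densities on a cube and suitable bandwidths, the smoothed algorithm is strongly consistent, uniformly over starting values that exceed the trivial fit by $\eta$ (Theorem 3).

We know of no earlier result of this kind for an overlapping mixture with unknown weights and unknown component shapes. The two-component problem without reflection is not settled here.

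Our argument compares the odd part of each fitted density with that of the true density, and shows that the largest ratio between them must be one. This ratio defines the metric of Thompson (1963). A multiplicative comparison of a similar kind was used by Yu and Polyanskiy (2024) for belief propagation, where there is no mismatch between a true and a fitted model. The new ingredient is an inequality for a posterior computed under the wrong parameter (Lemma 3).

## 2 Separating even and odd parts

Let $\boldsymbol\theta^*$ be the true parameter. We assume throughout that $0<\lambda^*<1$ and that each $f_k^*$ is positive on a symmetric set $\Omega_k$ and zero elsewhere. Write

$$f_k^*=\mu_k(1+u_k),\qquad f_k=\nu_k(1+v_k),$$

where $\mu_k,\nu_k$ are even densities and $u_k,v_k$ are odd functions with $|u_k|<1$ and $|v_k|\le1$.

We treat the mixing proportion as one more coordinate, like the ghost spin of statistical mechanics. Let $\mu_0$ be uniform on $\Omega_0=\{-1,1\}$, and put $u_0(x_0)=(2\lambda^*-1)x_0$ and $v_0(x_0)=(2\lambda-1)x_0$. Define

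$$q_{\mathbf v}=\frac12\prod_{k=0}^r(1+v_k)+\frac12\prod_{k=0}^r(1-v_k).$$

This is a density with respect to $\mu=\mu_0\otimes\dots\otimes\mu_r$, and it is unchanged when all coordinates are reflected. Since $g_{\boldsymbol\theta}(\mathbf x)=q_{\mathbf v}(1,\mathbf x)\prod_k\nu_k(x_k)$,

$$\int g_{\boldsymbol\theta^*}\log\frac{g_{\boldsymbol\theta}}{\mu_1\cdots\mu_r}=\Lambda(\mathbf v)-\sum_{k=1}^rD(\mu_k\,|\,\nu_k),\qquad \Lambda(\mathbf v)\overset{\rm def}=\int q_{\mathbf u}\log q_{\mathbf v}\,d\mu,\tag{2}$$

where $D$ is the Kullback–Leibler divergence. A local maximizer therefore has $\nu_k=\mu_k$, and only $\Lambda$ remains to be studied. Label-switching sends $\mathbf v$ to $-\mathbf v$. We call $\mathbf v$ *trivial* if at most one $v_k$ is nonzero, in which case $q_{\mathbf v}=1$ and $\Lambda(\mathbf v)=0$. Null sets are ignored.

Call $\mathbf v$ a *coordinatewise maximizer* if $\Lambda(\mathbf v)>-\infty$ and $\Lambda$ cannot be increased by changing a single $v_k$. Because $\Lambda$ is concave in each $v_k$, every local maximizer with finite likelihood is a coordinatewise maximizer. Finiteness of $\Lambda$ also implies that at most one index $k$ has $|v_k|=1$ on a set of positive measure.

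Put

$$U=\tanh\sum_{k=0}^r\operatorname{artanh}u_k,\qquad V=\tanh\sum_{k=0}^r\operatorname{artanh}v_k,$$

and let $U_k,V_k$ be the same expressions with coordinate $k$ omitted. The true and fitted posterior probabilities of the first component are $(1+U)/2$ and $(1+V)/2$. The addition formula for $\tanh$ gives

$$V=M+v_kW,\qquad M=\frac{(1-v_k^2)V_k}{1-v_k^2V_k^2},\qquad W=\frac{1-V_k^2}{1-v_k^2V_k^2},\qquad W+MV_k=1.\tag{3}$$

Let $E$ and $E_+$ denote expectation under $q_{\mathbf u}\mu$ and $\prod_k(1+u_k)\mu$, respectively. They agree on even functions, and $E_+\psi=E(U\psi)$ for odd $\psi$.

Up to a term free of $v_k$, $\Lambda(\mathbf v)$ equals $\int\Phi_k(u_k,v_k)\,d\mu_k$, where

$$\Phi_k(a,z)=E\{(1+aU_k)\log(1+zV_k)\}.$$

For $|z|<1$ set $\chi_z(y)=y/(1-z^2y^2)$. Splitting $y/(1+zy)$ into its odd and even parts gives

$$\frac{\partial\Phi_k}{\partial z}=a\,\alpha_k(z)-z\,\beta_k(z),\qquad \alpha_k(z)=E_+\chi_z(V_k),\quad\beta_k(z)=E_+\{V_k\chi_z(V_k)\}.\tag{4}$$

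The population EM update of $v_k$ is

$$E(V\mid x_k)=v_k+(1-v_k^2)\{u_k\alpha_k(v_k)-v_k\beta_k(v_k)\}.\tag{5}$$

Thus every EM fixed point with finite likelihood and all $|v_k|<1$ is also a coordinatewise maximizer.

We shall use two elementary facts. First, $\chi_z(y)-y$ is odd and nondecreasing on $[-1,1]$. Second, since $E_+(1-z^2V_k^2)^{-1}=1+z^2\beta_k(z)$, the Cauchy–Schwarz inequality gives, when $V_k\ne0$,

$$\alpha_k(z)/\beta_k(z)\le\{1+1/\beta_k(z)\}^{1/2}\le\{1+1/\beta_k(0)\}^{1/2}.\tag{6}$$

**Lemma 1.** *Let $\mathbf v$ be a nontrivial coordinatewise maximizer. After replacing $\mathbf v$ by $-\mathbf v$ if necessary, $\operatorname{sign}v_k=\operatorname{sign}u_k$ for every $k$. Wherever $u_k>0$,*

$$\frac{v_k}{u_k}=\frac{\alpha_k(v_k)}{\beta_k(v_k)}\ \text{ if }v_k<1,\qquad \frac{v_k}{u_k}\le\sup_{0\le z<1}\frac{\alpha_k(z)}{\beta_k(z)}\ \text{ if }v_k=1.\tag{7}$$

*Moreover, the following quantity, defined to be $1$ when $u_k=0$, is finite:*

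$$T_k\overset{\rm def}=\operatorname*{ess\,sup}_{u_k>0}\ \max(u_k/v_k,\ v_k/u_k).$$

**Proof:** Under $\mu$, the variables $\operatorname{artanh}v_l$ are independent and symmetric, and at least two are nonzero. Hence no $V_k$ vanishes identically, and $\Phi_k(a,\cdot)$ is strictly concave for $|a|<1$. Its maximizer on $[-1,1]$ is an odd continuous function of $a$, so $v_k(x)$ must be the maximizer for $a=u_k(x)$. Evaluating (4) at $z=0$ shows that $\operatorname{sign}v_k=s_k\operatorname{sign}u_k$, where $s_k=\operatorname{sign}\alpha_k(0)$.

By (3),

$$E_+V=\int\{(1-v_k^2)\alpha_k(v_k)+u_kv_k\,E_+(W\mid x_k)\}\,d\mu_k,$$

where the integrand is $u_kv_k$ at points with $|v_k|=1$. Where $v_k=0$, the integrand is $\alpha_k(0)$. Where $0<|v_k|<1$, equation (4) gives $\alpha_k(v_k)=(v_k/u_k)\beta_k(v_k)$. In every case the integrand has sign $s_k$. So all the $s_k$ equal the sign of $E_+V$, which is nonzero because $\mathbf v\neq0$. We may take it to be positive, and (7) then follows from (4).

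By (6) and (7), $v_k/u_k$ is bounded. Since the signs agree, $V_k$ is stochastically larger under $E_+$ than under $\mu$. Any odd nondecreasing function of $V_k$ therefore has nonnegative mean under $E_+$, which gives $\alpha_k(z)\ge\alpha_k(0)>0$. Thus $u_k/v_k\le4/\{3\alpha_k(0)\}$ when $0<v_k\le1/2$, and $u_k/v_k\le2$ when $v_k>1/2$. □

We always make this choice of sign below. Our aim is to prove that every $T_k$ equals one.

## 3 A maximum principle

By Lemma 1, under $\mu_l$ the pair $(u_l,v_l)$ is distributed as $\xi_l(|u_l|,|v_l|)$, where $\xi_l$ is an independent uniform sign. Conditioning on the absolute values leaves a problem on a discrete cube.

In Lemmas 2–4, accordingly, $u_l\in[0,1)$ and $v_l\in[0,1]$ are *numbers*, for $l=1,\dots,d$, and at most one $v_l$ equals one. For some $T\ge1$ we suppose that

$$v_l\le Tu_l\quad\text{and}\quad u_l\le Tv_l\qquad\text{for all }l.\tag{8}$$

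For $\boldsymbol\xi\in\{-1,1\}^d$, form $p=q_{\mathbf u}$, $U$ and $V$ from the values $u_l\xi_l$ and $v_l\xi_l$, and define the odd functions

$$I=p\,(TU-V),\qquad J=p\,(TV-U).$$

Write $\langle\cdot\rangle$ for the uniform average over the cube, and $\partial_l\psi=(\psi|_{\xi_l=1}-\psi|_{\xi_l=-1})/2$. A prime marks a quantity formed without coordinate $l$, and $M,W$ are as in (3).

Both $I$ and $J$ can have the wrong sign at points where the coordinates nearly cancel. The next identity shows that each controls the increments of the other.

**Lemma 2.** *For every $l$,*

$$\partial_lI=(Tu_l-v_l)\,p'W+u_lMJ',\qquad \partial_lJ=(Tv_l-u_l)\,p'W+u_lMI'.\tag{9}$$

**Proof:** We have $p=p'(1+u_l\xi_lU')$, $pU=p'(U'+u_l\xi_l)$ and $V=M+v_l\xi_lW$. Hence

$$\partial_l(pU)=u_lp'=u_lp'(W+MV'),\qquad\partial_l(pV)=p'(v_lW+u_lMU').$$

Both formulas follow by taking linear combinations. □

**Lemma 3.** *Suppose that $d\le3$ and (8) holds. If $\chi$ is odd and nondecreasing in each $\xi_l$, then $\langle\chi I\rangle\ge0$ and $\langle\chi J\rangle\ge0$.*

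**Proof:** By scaling all $u_l,v_l$ by a factor increasing to one, we may assume that every $v_l<1$. We use induction, starting from $I=J=0$ for $d=0$. The function $M$ is odd and nondecreasing, so (9) and the induction hypothesis give

$$\langle\xi_lI\rangle=\langle\partial_lI\rangle\ge0,\qquad\langle\xi_lJ\rangle=\langle\partial_lJ\rangle\ge0.\tag{10}$$

For $d\le2$, every admissible $\chi$ is a nonnegative combination of the $\xi_l$, and we are done.

Let $d=3$. Write $e_0=(1,1,1)$, let $e_l$ have a minus sign only in position $l$, and put $\chi_j=\chi(e_j)$. Let $n_j=I(e_j)$ for all $j$, or $n_j=J(e_j)$ for all $j$. By oddness, it suffices to prove that $\sum_j\chi_jn_j\ge0$.

Label the coordinates so that $\chi_1\le\chi_2\le\chi_3$. Monotonicity gives $\chi_3\le\chi_0$. It also gives $\chi_1+\chi_2\ge0$, because $-e_1\le e_2$. Now

$$\begin{aligned}\sum_j\chi_jn_j={}&(\chi_0-\chi_3)n_0+(\chi_3-\chi_2)(n_0+n_3)\\&+\tfrac12(\chi_2-\chi_1)(n_0-n_1+n_2+n_3)+\tfrac12(\chi_1+\chi_2)(n_0+n_1+n_2+n_3).\end{aligned}$$

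Inequality (10) says that $n_0-n_1+n_2+n_3\ge0$, and likewise with the minus sign on $n_2$ or $n_3$. Adding two of these gives $n_0+n_l\ge0$ for each $l$. It remains to prove that $n_0\ge0$ and that $n_l+n_m\ge0$ for *one* pair of distinct indices in $\{1,2,3\}$.

For nonnegative $a,a',b,b'$,

$$T\tanh a\ge\tanh b,\quad T\tanh a'\ge\tanh b'\quad\Longrightarrow\quad T\tanh(a+a')\ge\tanh(b+b').\tag{11}$$

Indeed, $(x+y)/(1+xy)$ is increasing in both arguments on $[0,1)$, and dividing both arguments by $T$ divides it by at most $T$. Applying (11) twice gives $n_0\ge0$, for both $I$ and $J$.

For the pair, put $\rho_l=\operatorname{artanh}u_l$, $\sigma_l=\operatorname{artanh}v_l$ and $\Delta_l=\rho_l-\sigma_l$. Relabel the coordinates so that $\sigma_1\ge\sigma_2\ge\sigma_3$. Consider $I$ first.

* Suppose $\Delta_2\le\Delta_3$. The sum $n_2+n_3$ is $2\partial_1I$ evaluated at $(\xi_2,\xi_3)=(1,-1)$. There $V'=\tanh(\sigma_2-\sigma_3)\ge0$ and $U'=\tanh(\rho_2-\rho_3)\le V'$. Hence $MJ'\ge0$, and (9) gives $n_2+n_3\ge0$.
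* Suppose $\Delta_1\le\Delta_2$. The same argument with $\partial_3I$ gives $n_1+n_2\ge0$.
* Otherwise $\Delta_1>\Delta_2>\Delta_3$. At $e_2$ we have $V=\tanh\{\sigma_3+(\sigma_1-\sigma_2)\}$ and $U\ge\tanh\{\rho_3+(\sigma_1-\sigma_2)\}$, so $TU\ge V$ by (11). The same holds at $e_3$, on grouping the terms as $\sigma_1+(\sigma_2-\sigma_3)$. Thus $n_2,n_3\ge0$.

For $J$, the inequalities between the $\Delta_l$ are reversed. If $\Delta_2\ge\Delta_3$ or $\Delta_1\ge\Delta_2$, then $U'\ge V'\ge0$ at the corresponding point, so $MI'\ge0$ and (9) applies. Otherwise $\Delta_1<\Delta_2<\Delta_3$. Then (11) gives $U\le\tanh\{\rho_3+(\sigma_1-\sigma_2)\}\le TV$ at $e_2$, and similarly $U\le TV$ at $e_3$. □

If, in addition, $\partial_l\chi\ge\tau\ge0$, we may apply Lemma 3 to $\chi-\tau\xi_l$. This yields

$$\langle\chi I\rangle\ge\tau\{(Tu_l-v_l)\langle p'W\rangle+u_l\langle MJ'\rangle\},\qquad\langle\chi J\rangle\ge\tau\{(Tv_l-u_l)\langle p'W\rangle+u_l\langle MI'\rangle\},\tag{12}$$

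where every term on the right is nonnegative.

**Lemma 4.** *Under the conditions of Lemma 3, let $T>1$. Then $\langle VI\rangle>0$ and $\langle VJ\rangle>0$ in each of the following cases:*

*(i) every $v_l<1$, and at least two are positive;*

*(ii) both inequalities in (8) are strict for some $l$, and $v_m<1$ for all $m\ne l$.*

**Proof:** If $v_l>0$ and all other $v_m<1$, then $\partial_lV=v_lW>0$. So (12) proves (ii). In case (i), it also proves $\langle VI\rangle>0$ unless $Tu_l=v_l$ for every $l$. In that event, choose $l\ne m$ with $v_l,v_m>0$. Then $Tv_m>u_m$ and $\partial_mM>0$, so (12) in dimension $d-1$ gives $\langle MJ'\rangle>0$. Hence again $\langle VI\rangle>0$. The argument for $J$ is the same. □

We now return to functions $u_k$ and $v_k$.

**Theorem 1.** *Suppose that $r\le3$ and at least three of $u_0,\dots,u_r$ are nonzero. Then every nontrivial coordinatewise maximizer of $\Lambda$ equals $\mathbf u$ or $-\mathbf u$. In particular, if $r=3$ and no $f_k^*$ is even, then every nontrivial local maximizer of (2) with finite value equals $\boldsymbol\theta^*$ up to label-switching.*

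**Proof:** Let $T=\max_kT_k$, and suppose that $T>1$. Fix $k$ and condition on $|u_l|,|v_l|$ for $l\ne k$. There are at most three such coordinates, and they satisfy (8). The quantities $T\alpha_k-\beta_k$ and $T\beta_k-\alpha_k$ are the expectations of $\langle\chi_z(V)I\rangle$ and $\langle\chi_z(V)J\rangle$. Applying Lemma 3 to $\chi_z(V)-V$ gives, for all $z\in[0,1)$,

$$T\alpha_k(z)-\beta_k(z)\ge m_k,\qquad T\beta_k(z)-\alpha_k(z)\ge m_k,\tag{13}$$

where $m_k\ge0$ is the smaller of the expectations of $\langle VI\rangle$ and $\langle VJ\rangle$.

We claim that $m_k>0$ implies $T_k<T$. By (6), (7) and (13),

$$\frac{v_k}{u_k}\le\sup_{b>0}\ \min\{T-m_k/b,\ (1+1/b)^{1/2}\}<T.$$

For the reciprocal ratio, let $T'=(1+T)/2$. If $u_k/v_k\ge T'$, then $|v_k|\le1/T'$, so $\alpha_k(v_k)\le(1-T'^{-2})^{-1}$. Equations (7) and (13) then give $u_k/v_k\le T-m_k(1-T'^{-2})$. This proves the claim.

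Let $j$ be the index for which $|v_j|=1$ on a set of positive measure, if there is one. Otherwise let $j$ be any index with $u_j\ne0$. Lemma 4(i) gives $m_j>0$, so $T_j<T$. For each $k\ne j$, Lemma 4(ii) with $l=j$ now gives $m_k>0$, so $T_k<T$. This contradicts the definition of $T$. □

## 4 Many weak coordinates

Lemma 3 covers only three coordinates. However, any number of coordinates that share the same ratio $\operatorname{artanh}u_l/\operatorname{artanh}v_l$ act together as a single coordinate. For weak coordinates this ratio is close to $u_l/v_l$, and the slack in Lemma 3 absorbs the difference. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Lemma 5.** *If $\mathbf v$ is a coordinatewise maximizer with $\Lambda(\mathbf v)\ge\eta$, where $0<\eta\le1$, then $EV_k^2\ge c\eta$ for every $k$.*

**Proof:** Let $H(z)=\frac12\sum_{y=\pm1}(1+yz)\log(1+yz)$. This function is convex and satisfies $H(z)\le z^2$. By (5), $E(V\mid x_l)=v_l$, and this is immediate where $|v_l|=1$. Since $q_{\mathbf v}(1+yV)=\prod_l(1+yv_l)$, averaging the logarithms with weights $(1+yV)/2$ gives

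$$\Lambda(\mathbf v)=\sum_{l=0}^rEH(v_l)-EH(V).\tag{14}$$

Jensen's inequality gives $EH(V)\ge EH(v_k)$. So $Y=\sum_{l\ne k}v_l^2$ has mean at least $\eta$. Its terms are independent and lie in $[0,1]$ under $\mu$, whence $\int\min(1,Y)\,d\mu\ge\int(1-e^{-Y})\,d\mu\ge c\eta$.

Condition on the absolute values. If some $|v_l|=1$ with $l\ne k$, then $V_k^2=1$. Otherwise $V_k=\tanh S$, where $S=\sum_{l\neq k}\sigma_l\xi_l$ and $\sigma_l=\operatorname{artanh}|v_l|$. Under $E_+$ the signs are independent with nonnegative means. Therefore

$$\|S\|_2^2\ge\sum_{l\ne k}\sigma_l^2\ge Y,\qquad\|S\|_4\le|E_+S|+C\Big(\sum_{l\ne k}\sigma_l^2\Big)^{1/2}\le C\|S\|_2.$$

By the Paley–Zygmund inequality, $S^2\ge Y/2$ with conditional probability at least $c$. The conditional mean of $V_k^2$ is thus at least $c\min(1,Y)$. □

**Lemma 6.** *In the setting of Lemmas 2–4, form $I$ and $J$ with $\kappa\ge1$ in place of $T$, and put $\delta=1-1/\kappa$. Suppose that, for some $\gamma\in(0,1]$ and all $l$,*

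$$\kappa u_l-v_l\ge\gamma\delta v_l^3,\qquad\kappa v_l-u_l\ge\gamma\delta\kappa v_l^3.\tag{15}$$

*Let $\chi=\chi_z(V)$ with $0\le z<1$. Then $\langle\chi I\rangle$ and $\langle\chi J\rangle/\kappa$ are both at least $c\gamma\delta\langle pV^3\chi\rangle$ if $d=2$, and at least $c\gamma\delta\langle pV^4\rangle$ if $d=3$.*

**Proof:** Order the coordinates so that the $\sigma_l=\operatorname{artanh}v_l$ decrease. Then $|V|\le dv_1$.

If $d=2$, then $\partial_1\chi=\{\chi(1,1)+\chi(1,-1)\}/2\ge\frac12\max\chi$, and $W=(1-v_2^2)/(1-v_1^2v_2^2)\ge1/2$. By (12), both quantities are at least $\frac14\gamma\delta v_1^3\max\chi$, as required.

Let $d=3$ and $\sigma_3\le1$. With $l=1$,

$$W=\{1+\sinh^2(\sigma_2\xi_2+\sigma_3\xi_3)/\cosh^2\sigma_1\}^{-1}\ge(1+e^2)^{-1}.$$

Since $\partial_1\chi\ge\partial_1V=v_1W$, inequality (12) gives the lower bound $c\gamma\delta v_1^4$.

Finally let $d=3$ and $\sigma_3>1$. Every $v_l^2$ then exceeds $1/2$, so (8) holds with $T=\kappa/(1+\gamma\delta/2)$. Lemma 3 with this $T$ gives the lower bound $\frac13\gamma\delta\langle pV\chi\rangle$, and $V\chi\ge V^4$. □

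**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $r$ be arbitrary, let $0<\eta\le1$, and suppose that $|u_k|\le c_0\eta^2$ for $k=1,\dots,r$, with no such condition on $u_0$. Then every coordinatewise maximizer with $\Lambda(\mathbf v)\ge\eta$ equals $\mathbf u$ or $-\mathbf u$.*

**Proof:** By Lemma 5, (6) and (7), both $|u_k|$ and $|v_k|$ are at most $\varepsilon=Cc_0\eta^{3/2}$ for $k\ge1$. Take $c_0$ small enough that $\varepsilon\le1/2$. Put

$$T=\max_{k\ge1}T_k,\qquad\kappa=T\{1+2\varepsilon^2(1-1/T)\},\qquad\delta=1-1/\kappa.$$

For $0<b\le a\le1/2$, the power series of $\operatorname{artanh}$ gives $a^{-1}\operatorname{artanh}a-b^{-1}\operatorname{artanh}b\le a^2-b^2$. Hence, writing $\sigma_l=\operatorname{artanh}|v_l|$, we have

$$\tanh(\sigma_l/\kappa)\le|u_l|\le\tanh(\kappa\sigma_l),\qquad l\ge1.\tag{16}$$

*Merging the weak coordinates.* Fix $k$ and condition on the absolute values. Under $E_+$, the signs $\xi_l$ are independent with means $|u_l|$. Their joint law is therefore a mixture of product laws in which, for each $l\notin\{0,k\}$, the mean is one of the two endpoints in (16).

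For one such law, let $S_-$ and $S_+$ be the sums of $\sigma_l\xi_l$ over the coordinates at the lower and upper endpoints. Relative to uniform signs, the density of these coordinates is proportional to $\exp(S_-/\kappa+\kappa S_+)$. Given $|S_-|=a$ and $|S_+|=b$, the signs of the two sums thus behave as two independent coordinates with

$$(u,v)=(\tanh(a/\kappa),\tanh a)\qquad\text{and}\qquad(u,v)=(\tanh\kappa b,\tanh b).$$

Both pairs satisfy (15) with an absolute constant $\gamma$. To see this, note that for $s\ge0$,

$$\kappa\tanh(s/\kappa)-\tanh s=\int_0^s\{\tanh^2t-\tanh^2(t/\kappa)\}\,dt,$$

$$\kappa\tanh s-\tanh\kappa s=\kappa\int_0^s(\tanh^2\kappa t-\tanh^2t)\,dt.$$

Both integrands are nonnegative, and both are at least $c\delta t^2$ for $t\le1$.

*The coordinate $k=0$.* Apply Lemma 6 with $d=2$ and average over all the conditioning. Both $\kappa\alpha_0-\beta_0$ and $\beta_0-\alpha_0/\kappa$ are then at least

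$$c\delta\,E\{V_0^3\chi_z(V_0)\}\ge c\delta\,(EV_0^2)\,\beta_0(z)\ge c\eta\delta\,\beta_0(z).$$

The first inequality holds because $V_0^2$ and $V_0\chi_z(V_0)$ both increase with $|V_0|$. By (7),

$$T_0\le\kappa/(1+c\eta\delta).\tag{17}$$

In particular, coordinate $0$ satisfies (15) with $\gamma=c\eta$.

*The coordinates $k\ge1$.* Apply Lemma 6 with $d=3$ to coordinate $0$ and the two merged coordinates. Both $\kappa\alpha_k-\beta_k$ and $\beta_k-\alpha_k/\kappa$ are at least $c\eta\delta\,EV_k^4\ge c\eta^3\delta$. Since $\beta_k(z)\le4/3$ for $z\le\varepsilon$, and $\delta\ge1-1/T$, equation (7) gives

$$T\le\frac{\kappa}{1+c\eta^3\delta}\le T\,\frac{1+2\varepsilon^2(1-1/T)}{1+c\eta^3(1-1/T)}.$$

If $c_0$ is small, then $2\varepsilon^2<c\eta^3$, which forces $T=1$. Then $\kappa=1$, and (17) gives $T_0=1$. □

**Remark:** The hypothesis restricts each coordinate but places no upper bound on their combined information. By (14), $\Lambda(\mathbf u)\ge\frac12\sum_k\int u_k^2\,d\mu_k-\log2$. With $\eta=1$, for example, the true parameter clears the threshold once $\sum_k\int u_k^2\,d\mu_k\ge4$. At that level the components can still overlap substantially.

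## 5 Inference by the smoothed algorithm

Now let $\Omega_k=[-1,1]$, and let each $f_k^*$ be continuous and positive there. We use the Gaussian kernel of bandwidth $h\le1$, reflected at the endpoints:

$$K_h(x,y)=\frac12+\sum_{j\ge1}e^{-\pi^2j^2h^2/8}\cos\frac{\pi j(x+1)}2\cos\frac{\pi j(y+1)}2 .$$

It satisfies $K_h(-x,-y)=K_h(x,y)$ and $e^{-C/h^2}\le K_h\le C/h$. Following Eggermont and LaRiccia (1995) and Levine et al. (2010), put $\mathcal S\psi=\int K_h(\cdot,y)\psi(y)\,dy$ and $\mathcal N\psi=\exp(\mathcal S\log\psi)$. With $\mathcal Nf(\mathbf x)=\prod_k\mathcal Nf_k(x_k)$, the smoothed loglikelihood is

$$L_n(\boldsymbol\theta)=\frac1n\sum_{i=1}^n\log\{\lambda\,\mathcal Nf(\mathbf X_i)+(1-\lambda)\,\mathcal Nf(-\mathbf X_i)\}.$$

Under the reflection constraint, the algorithm of Levine et al. (2010) takes the following form. It starts from $\lambda^0\in(0,1)$ and positive continuous densities $f_k^0$.

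* **E-step:** For each $i$, compute
$$w_i^t=\frac{\lambda^t\mathcal Nf^t(\mathbf X_i)}{\lambda^t\mathcal Nf^t(\mathbf X_i)+(1-\lambda^t)\mathcal Nf^t(-\mathbf X_i)}.$$
* **M-step:** Put $\lambda^{t+1}=n^{-1}\sum_iw_i^t$ and
$$f_k^{t+1}(y)=\frac1n\sum_{i=1}^n\{w_i^tK_h(X_{ik},y)+(1-w_i^t)K_h(-X_{ik},y)\}.\tag{18}$$

**Lemma 7.** *The values $L_n(\boldsymbol\theta^t)$ are nondecreasing. Every limit point of $(\boldsymbol\theta^t)$ is a fixed point at which $L_n$ cannot be increased by changing $\lambda$ alone, or by replacing one $f_k$ with another positive continuous density.*

**Proof:** By Jensen's inequality, as in Levine et al. (2010), each step increases $L_n$ by at least $\sum_kD(f_k^{t+1}\,|\,f_k^t)$ plus the divergence between the new and old mixing proportions. The iterates lie in a compact finite-dimensional set, the image of $[0,1]^n$ under the M-step, on which the update is continuous. Hence successive differences tend to zero, and limit points are fixed points.

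At a fixed point, replace $f_k$ by a density $\psi$. Since $\log x\le x-1$ and $\mathcal N\le\mathcal S$, the change in $L_n$ is at most

$$\frac1n\sum_i\{w_i\,\mathcal S(\psi/f_k)(X_{ik})+(1-w_i)\,\mathcal S(\psi/f_k)(-X_{ik})\}-1=\int(\psi/f_k)f_k-1=0.$$

The function $L_n$ is concave in $\lambda$, and its derivative vanishes at a fixed point with $0<\lambda<1$.

There is only one fixed point with $\lambda=1$. If it is a non-isolated limit point, it inherits maximality in $\lambda$ by continuity. If it is an isolated limit point, the whole sequence converges to it. Then $(1-\lambda^{t+1})/(1-\lambda^t)$ tends to $n^{-1}\sum_i\mathcal Nf(-\mathbf X_i)/\mathcal Nf(\mathbf X_i)$, which must be at most one. This says that $\partial L_n/\partial\lambda\ge0$ at $\lambda=1$. The case $\lambda=0$ is symmetric. □

Let $\hat\mu_k$ be the estimate (18) with all weights equal to $1/2$. The smoothed loglikelihood of the trivial fit is $L_n^0=L_n(1/2,\hat\mu_1,\dots,\hat\mu_r)$. Let $\operatorname{dist}(\boldsymbol\theta,\boldsymbol\theta^*)$ be $|\lambda-\lambda^*|+\sum_k\|f_k-f_k^*\|_1$, minimized over the two labelings. The next result is proved in the Appendix.

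**Theorem 3.** *In the setting of this section, fix $\eta\in(0,1]$. Suppose either that $r=3$ and no $f_k^*$ is even, or that $|u_k|\le c_0\eta^2$ for $k=1,\dots,r$. If $h\to0$ and $nh/(\log n)^2\to\infty$, then almost surely*

$$\sup_{\boldsymbol\theta^0:\ L_n(\boldsymbol\theta^0)\ge L_n^0+\eta}\ \ \limsup_{t\to\infty}\ \operatorname{dist}(\boldsymbol\theta^t,\boldsymbol\theta^*)\ \longrightarrow\ 0\qquad(n\to\infty),$$

*where the supremum of the empty set is zero.*

## 6 Extensions and examples

### 6.1 Starting values

Some condition on the starting value is necessary, because the trivial fit is a fixed point. The condition in Theorem 3 can be checked from the data, and it does not require closeness to the truth.

For $r=3$, take any continuous odd functions $\phi_k$ with $b_k=\int\phi_kf_k^*\ne0$. Start from $\lambda^0=1/2$ and $f_k^0=\hat\mu_k(1+s\phi_k)$. By (19) below, $L_n(\boldsymbol\theta^0)-L_n^0$ converges to

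$$\Lambda(0,s\phi_1,s\phi_2,s\phi_3)=s^2(b_1b_2+b_1b_3+b_2b_3)+O(s^4).$$

For one of the four sign choices $(\phi_1,\pm\phi_2,\pm\phi_3)$, this is positive for all sufficiently small $s>0$. Theorem 3 then applies to the best of these four starting values.

### 6.2 One unrestricted coordinate

Sections 2–4 use only that each $(\Omega_k,\mu_k)$ is a probability space with a measure-preserving involution. The coordinates in Theorems 1 and 2 may therefore be discrete or multivariate.

One further coordinate $Z$ may even have two unrelated positive component densities, $\psi_1$ and $\psi_2$. To include it, let $\Omega_0$ consist of pairs $(z,s)$ with $s=\pm1$, and let the involution reverse $s$. Take $\mu_0$ to be the marginal law of $Z$ times the uniform law of $s$, and put

$$u_0(z,s)=s\,\frac{\lambda^*\psi_1(z)-(1-\lambda^*)\psi_2(z)}{\lambda^*\psi_1(z)+(1-\lambda^*)\psi_2(z)}.$$

Identity (2) still holds, with one more divergence term for the marginal of $Z$. Theorem 1 thus covers one unrestricted coordinate together with two or three mirror-image coordinates. Theorem 2 covers one unrestricted coordinate together with any number of weak ones.

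### 6.3 Benchmark models

The trivariate normal and double exponential examples of Levine et al. (2010, Section 5.2) have the form (1) after centering at the midpoint of the two means. Theorem 1 applies to both, for every mixing proportion and all nonzero shifts, when that center is known and the $f_k$ are fitted nonparametrically.

## 7 Discussion

Coordinatewise concavity shows that the smoothed algorithm ends at a coordinatewise optimum. Theorems 1 and 2 supply the step from coordinatewise to global optimality for the models considered here. That step uses the fact that the data come from the model, and it does not require the components to be well separated.

The restrictions are substantial. We have assumed two components and a known reflection, and beyond three mirror-image coordinates we have required them to be weak. Theorem 3 gives consistency but no rate. If Lemma 3 holds for every $d$, the proof of Theorem 1 extends to all dimensions. We have not proved this. Removing the reflection appears to need another idea, since the true and fitted contrasts between components need not then vanish at the same points.

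## Appendix: Proof of Theorem 3

Write $P_n$ for the sample average, with $x_0=1$. By Lemma 7, it suffices to treat any sequence, indexed by $n$, of fixed points that are maximal in each coordinate and satisfy $L_n\ge L_n^0+\eta$. We show that every subsequence has a further subsequence along which the distance to $\boldsymbol\theta^*$ tends to zero.

**Step 1: Removing the smoothing.** By (18), $f_k=\hat\mu_k(1+v_k)$, where $v_k$ is odd and $|\operatorname{artanh}v_k|\le C/h^2$. Put $\tilde v_k=\tanh(\mathcal S\operatorname{artanh}v_k)$ and $\tilde v_0=v_0$. Then $\mathcal N(1\pm v_k)=R(v_k)(1\pm\tilde v_k)$, where

$$R(v_k)=\tfrac12\{\mathcal N(1+v_k)+\mathcal N(1-v_k)\}\le1$$

is an even function. Consequently

$$L_n-L_n^0=P_n\log q_{\tilde{\mathbf v}}+\sum_{k=1}^rP_n\log R(v_k).\tag{19}$$

In particular, $P_n\log q_{\tilde{\mathbf v}}\ge\eta$. Form $\tilde V$ and $\tilde V_k$ from $\tilde{\mathbf v}$.

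Let $\phi$ be a fixed continuous odd function with $\sup|\phi|<1$. Then $\tilde\phi\to\phi$ and $R(\phi)\to1$ uniformly. Comparing $v_k$ with $\phi$ in (19) gives $P_n\log\{(1+\tilde v_k\tilde V_k)/(1+\tilde\phi\tilde V_k)\}\ge-o(1)$. By concavity of the logarithm,

$$P_n\log\frac{1+\bar v_k\tilde V_k}{1+\tilde\phi\tilde V_k}\ge-o(1),\qquad\bar v_k=\tfrac12(\tilde v_k+\tilde\phi).\tag{20}$$

This also holds for $k=0$, with $\tilde\phi=\phi$.

**Step 2: A uniform law of large numbers.** Consider the functions $\mathcal S\psi$ with $|\psi|\le C/h^2$. To approximate them uniformly to any fixed accuracy, retain $O(h^{-1}\sqrt{\log n})$ cosine terms and put their coefficients on a grid. The logarithm of the resulting covering number is $O\{h^{-1}(\log n)^{3/2}\}=o(n)$. The scalar $\operatorname{artanh}(2\lambda-1)$ may be truncated at a large multiple of $h^{-2}$ and placed on a grid as well.

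For each integer $N$, the following functions are bounded and Lipschitz in the inverse hyperbolic tangents of the $\tilde v_l$ and of $\tilde\phi$:

$$\max(\log q_{\tilde{\mathbf v}},-N),\qquad|\tilde V\mp U|,\qquad\text{the integrand of (20) with }|\tilde\phi|\le1-1/N.$$

By Hoeffding's inequality and the Borel–Cantelli lemma, their sample averages converge to their expectations uniformly, almost surely. We work on this event from now on. Since these functions are even, their expectations are given by $E$. In particular,

$$\liminf_n\ E\max(\log q_{\tilde{\mathbf v}},-N)\ge\eta\qquad\text{for every }N.\tag{21}$$

**Step 3: Compactness.** Pass to a subsequence along which the law of each $(U_k,\tilde V_k)$ converges. No $\tilde V_k$ tends to zero in probability. Otherwise, since $q_{\mathbf u}$ is bounded below, Lévy's inequality for independent symmetric variables would give $\tilde v_l\to0$ in measure for all $l\ne k$. Then $q_{\tilde{\mathbf v}}\to1$ in measure, contradicting (21).

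Define $\Phi_k$ using the limiting law. The functions $\Phi_k$ formed from $\tilde{\mathbf v}$ converge to it uniformly for $z$ in compact subsets of $(-1,1)$. Since $\sup|u_k|<1$, differentiation gives $-\partial^2\Phi_k(u_k,z)/\partial z^2\ge2b$ for some $b>0$. Let $v_k^\infty(x)$ maximize $\Phi_k(u_k(x),\cdot)$ over $[-1,1]$. This is a continuous odd function.

Take $\phi=(1-1/N)v_k^\infty$. Because $\Phi_k(a,0)=0$ and $\Phi_k\le\log2$, concavity gives $\Phi_k(u_k,\phi)\ge\Phi_k(u_k,v_k^\infty)-1/N$. By (20) and Step 2,

$$b\,\limsup_n\int(\bar v_k-v_k^\infty)^2\,d\mu_k\le\limsup_n\int\{\Phi_k(u_k,v_k^\infty)-\Phi_k(u_k,\bar v_k)\}\,d\mu_k\le\frac1N.$$

Since $\tilde v_k=2\bar v_k-\tilde\phi$, letting $N\to\infty$ shows that $\tilde v_k\to v_k^\infty$ in $L_2(\mu_k)$.

**Step 4: The limit.** From (21), by bounded and then monotone convergence, $\Lambda(\mathbf v^\infty)\ge\eta$. Hence $q_{\mathbf v^\infty}>0$ almost everywhere, and $\tilde V$ and $\tilde V_k$ converge in measure to the corresponding functions of $\mathbf v^\infty$. The limiting $\Phi_k$ is therefore the one formed from $\mathbf v^\infty$, so $\mathbf v^\infty$ is a coordinatewise maximizer. By Theorem 1 or Theorem 2, after switching labels if necessary, $\mathbf v^\infty=\mathbf u$.

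Step 2 now gives $P_n|\tilde V-U|\to0$. The weights at the fixed point are $w_i=\{1+\tilde V(\mathbf X_i)\}/2$, so $\lambda\to\lambda^*$. Replacing $\tilde V$ by $U$ in (18) changes $f_k$ by at most $P_n|\tilde V-U|$ in $L_1$. The result is an average of independent probability densities with mean $\mathcal Sf_k^*$, and its expected $L_1$ distance from that mean is $O\{(nh)^{-1/2}\}$. By the bounded differences inequality, this distance tends to zero almost surely. Finally $\mathcal Sf_k^*\to f_k^*$, which completes the proof. □
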